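# Amplitude-Free Spatial Adaptivity in Online Prediction of Piecewise Regular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Goswami proved an oracle risk bound for online prediction of a noisy signal that holds on every region of the domain. Its price per piece is set by one truncation parameter, which must exceed the amplitude of the signal and the maximum of the sub-Gaussian noise. We construct an aggregation algorithm whose price is set by the noise level alone. It satisfies an oracle inequality with leading constant $1+\varepsilon$ for the truncated squared error, simultaneously over all regions and all truncation levels above the noise. For symmetric noise it needs no tuning and no moments, and it adapts to the noise level of each region, whatever the data are elsewhere. For general centered noise it needs only a bound on the variance. For bounded signals it gives the original inequality, with leading constant one, under finite variance and with one logarithm fewer. We show that the penalty is optimal jointly in $\varepsilon$, the number of pieces and the number of experts, and that without symmetry some information on the noise level is necessary.

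## 1. Introduction

A noisy signal is uncovered one coordinate at a time, and each coordinate must be predicted before it is observed. Chatterjee and Goswami (2023), henceforth CG, showed that a sleeping experts algorithm for this task is spatially adaptive: its error on a region is governed by the number of regular pieces that the signal has there.

The price of a piece, however, is not local. It is proportional to $\|\theta^*\|_\infty^2+\sigma^2\log N$, and the algorithm must be given this number. A tall peak or a noisy patch anywhere in the domain therefore weakens the guarantee everywhere. This leads to two questions.

1. **Q1.** *Can the price of a piece depend only on the noise level in the region under study, and not on the amplitude of the signal?*
2. **Q2.** *Can this be achieved without a tuning parameter and without light tails?* Even for their global bound, CG leave both issues open (their Section 6.4).

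We answer both questions positively for symmetric noise. For centered noise that may be skewed, we remove the amplitude and the light tails, and we prove that the tuning parameter cannot then be removed.

### 1.1. Problem Setting

Let $K$ be a set of $N\ge2$ sites, let $\theta^*\in\mathbb R^K$, and let $y=\theta^*+\xi$. In round $t$ an adversary names a new site $\rho(t)$, the learner announces $\hat\theta_{\rho(t)}$, and then $y_{\rho(t)}$ is shown. We fix a filtration such that $\mathcal F_t$ contains $\rho(1),\dots,\rho(t)$ and $y_{\rho(1)},\dots,y_{\rho(t-1)}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Every assumption on "the law of $\xi_s$" refers to its conditional law given $\mathcal F_t$ on the event $\{\rho(t)=s\}$. This covers independent noise with the non-anticipating orderings of CG.

An *expert* is a nonempty set $S\subset K$ with a rule that predicts each site of $S$ from the earlier data in $S$. Its predictions form a vector $\hat y^{(S)}\in\mathbb R^S$. We are given a list $\mathcal S$ of $M$ experts, in which a set may occur several times. For $T\subset K$, let $\mathcal P_T$ be the collection of partitions of $T$ into members of $\mathcal S$. For $P\in\mathcal P_T$, the *oracle predictor* $\hat y^P\in\mathbb R^T$ equals $\hat y^{(S)}$ on each $S\in P$.

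CG compare $\hat y^P$ with a piecewise regular vector $\theta\in\mathbb R^T$ through
$$\overline{\mathcal R}(\theta,P)=\mathbb E\sup_\rho\big(\|y_T-\hat y^P\|^2-\|y_T-\theta\|^2\big).$$
Their main result (Theorem 3.1) concerns independent centered sub-Gaussian noise of scale $\sigma$. If their algorithm is run with $\lambda\ge C(\sigma\sqrt{\log|T|}\vee\|\theta^*\|_\infty)$, then
$$\mathbb E\|\hat\theta_T-\theta^*_T\|^2\le\inf_{P,\theta}\Big(\|\theta_T^*-\theta\|^2+\overline{\mathcal R}(\theta,P)+C\lambda^2|P|\log (eM)\Big)+\frac{\sigma^2+\lambda^2}{|T|}.\tag{1.1}$$

We will compare directly with $\hat y^P$. This is stronger: for centered noise of finite variance, expanding the squares gives
$$\mathbb E\|\hat y^P-\theta_T^*\|^2\le\|\theta_T^*-\theta\|^2+\overline{\mathcal R}(\theta,P).\tag{1.2}$$

Throughout, $[x]_a$ is the projection of $x$ onto $[-a,a]$, and $C$ is an absolute constant whose value may change.

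### 1.2. A Local Form of Spatial Adaptivity

No online predictor has a squared error bound free of the amplitude, since it cannot foresee the height of a jump. It can still hope to confine this cost to a few sites. We therefore use the truncated loss
$$\mathcal L_\tau(x)=\sum_s\min(x_s^2,\tau^2),$$
and ask for a single predictor such that
$$\mathcal L_\tau(\hat\theta_T-\theta^*_T)\le(1+\varepsilon)\|\hat y^P-\theta_T^*\|^2+C_\varepsilon\,\tau^2|P|\log(eM/|P|)\tag{1.3}$$
*for all regions $T$, all $P\in\mathcal P_T$, and all $\tau$ above the noise level on $T$.*

When $\tau$ exceeds every error, (1.3) is a squared error bound of the type (1.1). The smaller levels carry the new information. They show that, apart from about $|P|\log M$ sites, the error is what the local noise alone would cause (Corollary 3.2).

### 1.3. Summary of Our Results

1. Theorem 3.1(a) proves (1.3), up to an iterated logarithm of $\tau$, on a single event of high probability. The truncation level appears only in the analysis.
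2. Theorem 3.1(b) shows that (1.1) can be attained under finite variance, with $\sigma\sqrt{\log |T|}$ replaced by $\sigma$, with $\log(eM)$ replaced by $\log(M/|P|)$, and without the last term.
3. Theorem 4.1 treats piecewise polynomials on $k$ arbitrary rectangles of $[n]^d$. At level $\tau$ the penalty is of order $\tau^2k\log N$, where $\tau$ can be as small as the local standard deviation. The penalty stated by CG is of order at least $(\|\theta^*\|_\infty^2+\sigma^2\log N)\,k\log^{d+1}N$.
4. Theorem 5.1 gives lower bounds. The dependence $C_\varepsilon\asymp1/\varepsilon$ is optimal. A penalty of order $N^{1/3}$ is forced if one asks for $\varepsilon=0$ at all levels, or for a tuning-free algorithm under bounded skewed noise.

### 1.4. Closely Related Works

Sleeping experts go back to Freund et al. (1997). They underlie the interval guarantees of Hazan and Seshadhri (2007) and Daniely et al. (2015), which Baby et al. (2021) and CG applied to denoising.

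Several works remove prior knowledge of the range of the data. The square loss bounds of Mayo et al. (2022) and Jacobsen and Cutkosky (2024) scale with the largest response or residual. Moulin et al. (2025) obtain, without tuning, expected regret $O((Y^2+v)\log(MN))$ for always active experts bounded by $Y$ and responses with second moment at most $v$. Aggarwal (2026) treats sleeping experts under unknown heavy tails, for convex losses on a known bounded domain, with rates of order at least the square root of the time awake. The last two results allow skewed noise without tuning, but their scale parameters are global. Theorem 5.1 shows that under skewed noise no tuning-free guarantee can take the local form (1.3).

Van Erven et al. (2021) bound the regret on inlying rounds in terms of the size of the inliers. Their domain is bounded, the number or proportion of outliers is supplied, and the guarantee concerns the whole horizon. In the batch setting, Chatterjee (2024) proves pointwise bounds for tuned univariate estimators under sub-Gaussian noise. We know of no earlier bound of the form (1.3).

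Our algorithm borrows several ideas.

- Choosing a forecast so that a mixture of bets against it cancels is defensive forecasting (Vovk et al., 2005). Gupta et al. (2022) use a related approach for prediction intervals that are valid on many groups.
- Solving jointly for a clipped location and a scale follows Huber (1964).
- Linear multiplicative updates and mixtures over scales come from Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015).
- The step for skewed noise combines the partly linearized loss of $Q$-aggregation (Dai et al., 2012) with truncation in the manner of Catoni (2012).

The new ingredient is a pair of bets whose expected return controls the truncated loss at any one level, whatever window the other experts impose (Lemma 3.3).

## 2. Aggregation of Experts Algorithm

The algorithm has an accuracy parameter $\varepsilon\in(0,1]$, which may be any fixed number, and a parameter $\lambda\ge0$. For symmetric noise we take $\lambda=0$. Put
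$$\alpha=\frac1{144},\qquad\kappa=\alpha\varepsilon,\qquad R_j=\frac{300\cdot2^j}{\sqrt\varepsilon},\qquad\pi_j=\frac1{3(1+|j|)^2}\qquad(j\in\mathbb Z).$$
Then $\sum_j\pi_j\le1$. When $\lambda>0$, also put $\eta=\varepsilon/(400\lambda^2)$.

In each round the learner chooses a window $[c-r,c+r]$. Every active expert has a copy at each scale $R=R_j$, and every copy places two bets. For an expert predicting $f$, set
$$\tilde f=c+[f-c]_\lambda,\qquad q=\max(R,r),\qquad u=\Big[\frac{f-\tilde f}q\Big]_1,\qquad\omega=\Big(\frac{2r}q-1\Big)_+ .$$
The two stakes are
$$a=\frac{\alpha ur}{q},\qquad b=\frac1{12}\min\Big(1,\frac{u^2}\varepsilon\Big)-\alpha^2\omega ,$$
and the return on an observation $y$ is
$$g=a\Big[\frac{y-c}r\Big]_1+b\,\big(\mathbf 1\{|y-c|>r\}-\kappa\big).\tag{2.1}$$
The first term is zero if $r=0$. Note that $|g|\le1/2$.

The stake $a$ is a bet that the center should move towards $f$. The positive part of $b$ is a bet that $y$ falls outside the window, and it repays the expert for what clipping hides. The negative part is a bet that $y$ falls inside, placed when the window is too wide for the scale $R$.

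> **Algorithm $\mathcal B(\varepsilon,\lambda)$.** Start with $w_{S,j}=\pi_j/M$ and $v_S=1/M$. In round $t$:
>
> 1. Let $A_t=\{S\in\mathcal S:\rho(t)\in S\}$ and $f_S=\hat y^{(S)}_{\rho(t)}$. If $A_t$ is empty, predict $0$ and end the round.
> 2. Choose $c\in[\min_{A_t}f_S,\max_{A_t}f_S]$ and $r\ge0$ such that, with sums over $S\in A_t$ and $j\in\mathbb Z$,
> $$\Big|\sum w_{S,j}a_{S,j}\Big|+\Big|\sum w_{S,j}b_{S,j}\Big|\le\frac1N\sum w_{S,j}.\tag{2.2}$$
> 3. Predict $\hat\theta_{\rho(t)}=\sum_{S\in A_t}\hat v_S\tilde f_S$, where $\hat v_S=v_S/\sum_{S'\in A_t}v_{S'}$.
> 4. Observe $y_{\rho(t)}$. For $S\in A_t$ and $j\in\mathbb Z$, multiply $w_{S,j}$ by $1+g_{S,j,t}$, where $g_{S,j,t}$ is the return (2.1).
> 5. If $\lambda>0$, set $d_S=\tilde f_S-\hat\theta_{\rho(t)}$ and $Z_S=\eta d_S\big(2(y_{\rho(t)}-\hat\theta_{\rho(t)})-d_S/2\big)$ for $S\in A_t$. Multiply $v_S$ by $1+g_{S,\star,t}$, where
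> $$g_{S,\star,t}=[Z_S]_{1/4}-\sum_{S'\in A_t}\hat v_{S'}[Z_{S'}]_{1/4}.$$

When $\lambda=0$, the prediction is simply $c$, and we set $g_{S,\star,t}=0$. The prediction always lies between the smallest and the largest active expert. The next lemma is proved in the Appendix.

**Lemma 2.1 (Existence and cost).** *Step 2 has a solution that can be chosen measurably. If only the scales $|j|\le J$ are used, where $J\ge1$, and $|f_S|\le2^J$ for all $S\in A_t$, then a solution can be found in $O\big(|A_t|\,J\,(J+\log(N/\varepsilon))^2\big)$ arithmetic operations.*

Put $\pi_\star=1$. For $j\in\mathbb Z\cup\{\star\}$ and a nonempty collection $P$ of disjoint experts, define
$$G_{S,j,t}=\mathbb E_t\big[g_{S,j,t}-2g_{S,j,t}^2\big],\qquad\Gamma_j(P)=\sum_{S\in P}\ \sum_{t:\rho(t)\in S}G_{S,j,t},\qquad\Lambda_j(k)=k\log\frac{eM}{k\pi_j}.$$

**Proposition 2.2 (Bound on the returns for arbitrary data).** *Whatever the law of the data,*
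$$\mathbb E\,\Gamma_j(P)\le\Lambda_j(|P|),\qquad\mathbb E\,\Gamma_\star(P)\le|P|\log(M/|P|).$$
*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\Gamma_j(P)\le3\Lambda_j(|P|)+\log(2/\delta)$ for all $P$ and all $j\in\mathbb Z\cup\{\star\}$.*

*Proof.* The factors multiplying $a$ and $b$ in (2.1) lie in $[-1,1]$ and are the same for all copies. By (2.2), the total of the weights $w$ grows by a factor at most $1+1/N$ per round, so it never exceeds $e$. The total of the weights $v$ stays equal to $1$.

Fix $j$ and $P$, and let $k=|P|$. At most one member of $P$ is active in round $t$. Let $g_t$ and $G_t$ be its values, or zero if there is none. The product $\prod_t(1+g_t)$ is the product over $S\in P$ of the final weight divided by the initial weight. By the AM–GM inequality it is at most $e^{\Lambda_j(k)}$, and at most $(M/k)^k$ when $j=\star$.

Since $|g_t|\le1/2$, we have $(1+g_t)^{-1}\le1-g_t+2g_t^2$, and hence $\mathbb E_t(1+g_t)^{-1}\le e^{-G_t}$. Successive conditioning gives $\mathbb E\prod_te^{G_t}(1+g_t)^{-1}\le1$. Therefore
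$$\mathbb Ee^{\Gamma_j(P)}\le e^{\Lambda_j(k)},\qquad\mathbb Ee^{\Gamma_\star(P)}\le(M/k)^k.$$

Jensen's inequality gives the bounds in expectation. By Markov's inequality, the last claim fails for the pair $(P,j)$ with probability at most
$$\frac\delta2e^{-2\Lambda_j(k)}\le\frac\delta2\,\pi_j\,e^{-k}\binom Mk^{-1}.$$
The sum of these probabilities over $P$ and $j$ is at most $\delta$. ∎

## 3. A General Simultaneous Oracle Bound

Call a site $s$ *regular* if

- $\lambda=0$ and the law of $\xi_s$ is symmetric about zero, or
- $\lambda>0$ and the law of $\xi_s$ has mean zero and variance at most $\lambda^2/4$.

Call $\tau>0$ *admissible for $T$* if all sites of $T$ are regular, $\tau\ge\lambda/\sqrt\varepsilon$, and the law of each $\xi_s$, $s\in T$, satisfies
$$\mathbb P\big(|\xi_s|>30\tau/\sqrt\varepsilon\big)\le\varepsilon/900.\tag{3.1}$$
By Chebyshev's inequality, (3.1) holds when the variances on $T$ are at most $\tau^2$. In particular it is automatic for $\lambda>0$. Finally, put
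$$\operatorname{pen}(k,\tau)=k\log(eM/k)+k\log(2+|\log\tau|).$$

**Theorem 3.1 (Simultaneous oracle bound at all levels).** *Let $\hat\theta$ be the output of $\mathcal B(\varepsilon,\lambda)$ for an arbitrary list of experts and an arbitrary signal.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $T\subset K$, all $P\in\mathcal P_T$ and all $\tau$ admissible for $T$:*
$$\mathcal L_\tau(\hat\theta_T-\theta_T^*)\le(1+3\varepsilon)\,\mathcal L_{C\tau/\sqrt\varepsilon}(\hat y^P-\theta_T^*)+\frac{C\tau^2}\varepsilon\Big(\operatorname{pen}(|P|,\tau)+\log\frac1\delta\Big).\tag{3.2}$$
*For fixed $T,P,\tau$, the inequality also holds with expectations on both sides and without $\log(1/\delta)$.*

*(b) Let $\lambda>0$ and $\varepsilon=1$, and feed the algorithm the truncated predictions $[\hat y^{(S)}_s]_{\lambda/2}$. If all sites of $T$ are regular and $P\in\mathcal P_T$, then*
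$$\mathbb E\|\hat\theta_T-\theta_T^*\|^2\le\mathbb E\,\mathcal L_\lambda(\hat y^P-\theta_T^*)+400\lambda^2|P|\log\frac M{|P|}+C\sum_{s\in T}(\theta_s^*)^2\,\mathbf 1\{|\theta_s^*|>\lambda/2\}.\tag{3.3}$$

We comment on the statement before proving it.

- **Comparison with (1.1).** Suppose that the noise on $T$ is centered with variance at most $\sigma^2$, and that $\lambda\ge2(\sigma\vee\|\theta_T^*\|_\infty)$. Then (3.3) and (1.2) give
$$\mathbb E\|\hat\theta_T-\theta^*_T\|^2\le\inf_{P,\theta}\Big(\|\theta_T^*-\theta\|^2+\overline{\mathcal R}(\theta,P)+400\lambda^2|P|\log\frac M{|P|}\Big).$$

- **Locality.** Nothing is assumed about the data outside $T$, which may be unbounded and adversarial. No bound on the signal or on the experts enters (3.2).

- **No tuning.** For symmetric noise, $\mathcal B(\varepsilon,0)$ is told nothing about the problem. Each region may still use its own noise level as $\tau$.

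- **No moments.** For Cauchy noise of scale $\sigma$, every $\tau\ge30\sigma/\sqrt\varepsilon$ is admissible. For example, take one expert for each set and each function in a finite class on that set. Then (3.2) is an oracle inequality over all functions pieced together from these classes.

- **The iterated logarithm.** It pays for using infinitely many scales, and is absorbed by the first term of the penalty unless $|\log\tau|>M/|P|$. If only the scales $|j|\le J$ are used, the proof gives (3.2) for $2^{-J}\le21\tau\le2^J$.

Because (3.2) holds at all levels at once, it yields a bound on the ordinary squared error outside a small set. Let $\|x\|_{-k}^2$ be the sum of squares of $x$ after its $k$ entries of largest modulus are deleted.

**Corollary 3.2.** *On the event of Theorem 3.1(a), the following holds for all $T$, all $P\in\mathcal P_T$, all $\tau_0$ admissible for $T$ and all integers $k\ge0$. Put $E=\|\hat y^P-\theta_T^*\|_{-k}^2$, $\tau_1=(\tau_0^2+4E)^{1/2}$ and*
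$$L=\Big\lceil\frac C\varepsilon\Big(k+\operatorname{pen}(|P|,\tau_0)+\operatorname{pen}(|P|,\tau_1)+\log\frac1\delta\Big)\Big\rceil .$$
*Then $\|\hat\theta_T-\theta_T^*\|^2_{-(L+1)}\le(1+3\varepsilon)E+L\tau_0^2$.*

The proof of the theorem rests on two estimates for a single round. In both, we fix $t$ and $S\in A_t$, and write $\mu=\theta^*_{\rho(t)}$, $\xi=\xi_{\rho(t)}$ and $y=\mu+\xi$. Probabilities and expectations are conditional on $\mathcal F_t$.

**Lemma 3.3.** *If $2^j$ is admissible for $\{\rho(t)\}$, then for every window $(c,r)$,*
$$\min\big((\tilde f_S-\mu)^2,4^j\big)\le(1+\varepsilon)\min\big((f_S-\mu)^2,4R_j^2\big)+288R_j^2\,G_{S,j,t}.$$

*Proof.* We drop the indices and write $\tau=2^j=\sqrt\varepsilon R/300$. Dividing all lengths by $q$ changes neither $g$ nor the claim, so we assume $q=\max(R,r)=1$. Set
$$x=\mu-\tilde f,\qquad z=f-\mu,\qquad h=\mathbb E[y-c]_r,\qquad p=\mathbb P(|y-c|>r).$$
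Then $u=[x+z]_1$ and $|h|\le1$.

*Step 1: the bias of clipping.* We first claim that
$$\mathbb E[\xi+\lambda]_s\ge0\ge\mathbb E[\xi-\lambda]_s\qquad\text{for all }s\ge0.\tag{3.4}$$
For $\lambda=0$ this follows from symmetry. Let $\lambda>0$. If $s\le\lambda/2$, Cantelli's inequality gives $\mathbb P(\xi+\lambda\ge s)\ge1/2$, which implies the first inequality. If $s>\lambda/2$, we use $[w]_s\ge w-w^2/(4s)$ to get $\mathbb E[\xi+\lambda]_s\ge\lambda-5\lambda/8>0$. The second inequality follows on replacing $\xi$ by $-\xi$.

Next, for every real $w$,
$$\big|[x+w]_r-x-[w]_{r+|x|}\big|\le2|x|\,\mathbf 1\{|x+w|>r\}.$$
Indeed, the left side vanishes if $|x+w|\le r$. In general it is the distance between the projections of $w$ onto $[-r-x,r-x]$ and $[-r-|x|,r+|x|]$, and the endpoints of these intervals differ by at most $2|x|$.

If $u\ne0$, then $\tilde f-c=\lambda\operatorname{sgn}u$, so $y-c=x+w$ with $w=\xi+\lambda\operatorname{sgn}u$. By (3.4), $u\,\mathbb E[w]_{r+|x|}\ge0$. Hence
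$$uh\ge ux-2p|ux|,\tag{3.5}$$
and this is trivial if $u=0$.

*Step 2: the expected return.* Put $b_+=\frac1{12}\min(1,u^2/\varepsilon)$, $b_-=\alpha^2\omega$ and $X=\mathbf 1\{|y-c|>r\}-\kappa$. Then $g=g_1+g_2+g_3$, where
$$g_1=\alpha u[y-c]_r,\qquad g_2=b_+X,\qquad g_3=-b_-X .$$
Thus $G\ge\sum_i\mathbb E(g_i-6g_i^2)$. Using $\mathbb EX=p-\kappa$, $\mathbb EX^2\le p+\kappa$ and $b_\pm\le1/12$, we obtain
$$G\ge\alpha uh-6\alpha^2u^2+\frac{b_+}2(p-3\kappa)+\frac{b_-}2(\kappa-3p).$$
Both $6\alpha^2u^2$ and $3\kappa b_+/2$ are at most $\alpha u^2/8$. Multiplying by $2/\alpha=288$ gives $288G\ge I_1+I_2$, where
$$I_1=2uh-\frac{u^2}2+12p\min\Big(1,\frac{u^2}\varepsilon\Big),\qquad I_2=\alpha\omega(\kappa-3p).$$

In particular $288G\ge-3$. If $|z|\ge2R$, the right side of the lemma is therefore at least $R^2\ge\tau^2$, and we are done. From now on $|z|<2R\le2$.

*Step 3: we show that*
$$I_1\ge\min(x^2,1/16)-(1+\varepsilon)z^2.\tag{3.6}$$
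If $|x|>3$, then $u=\operatorname{sgn}x$, and (3.5) gives $1\ge|x|(1-2p)$. So $p\ge1/3$ and $I_1\ge-5/2+4$, which suffices.

Let $|x|\le3$. We have
$$4|ux|\le12\min(1,u^2/\varepsilon)+\varepsilon z^2.$$
This is clear if $u^2\ge\varepsilon$. Otherwise $u=x+z$, and $4|ux|\le4u^2+4|uz|\le8u^2/\varepsilon+\varepsilon z^2$. Together with (3.5), it gives
$$I_1\ge2ux-u^2/2-\varepsilon z^2.$$
If $|x+z|\le1$, then $2ux=x^2-z^2+u^2$. If $|x+z|>1$, then $u^2=1$ and $2ux=2|x+z|-2uz\ge1-z^2$. In both cases (3.6) follows.

*Step 4: wide windows.* Admissibility gives $R/4-\lambda\ge74\tau/\sqrt\varepsilon$. Hence
$$\mathbb P(|\xi|+\lambda>R/4)\le\varepsilon/900\le\kappa/6.$$
If $\omega>0$, then $r>1/2$. If moreover $|x|\le1/4$, then $p\le\kappa/6$, because $|y-c|\le|x|+\lambda+|\xi|$ and $R\le1$. So in all cases
$$I_2\ge\frac{\alpha\kappa}2\,\omega-\frac1{48}\mathbf 1\{|x|>1/4\}.$$
Now $\alpha\kappa/2\ge\varepsilon/300^2=\tau^2/R^2$ and $\frac1{16}-\frac1{48}\ge\tau^2$. Adding (3.6), we get
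$$288G\ge\Phi+\omega\tau^2/R^2,\qquad\text{where }\Phi=\min(x^2,\tau^2)-(1+\varepsilon)z^2 .$$

It remains to check that the right side is at least $\Phi/R^2$. This is immediate if $R=1$. If $R<1$, then $r=1$ and $\omega=1$, and $\Phi\le\tau^2$ gives $\Phi(R^{-2}-1)\le\tau^2/R^2$. ∎

**Lemma 3.4.** *Let $\lambda>0$ and let $\rho(t)$ be regular. Put $x=\mu-\hat\theta_{\rho(t)}$. Then $G_{S,\star,t}\ge-1$ and*
$$(1-\varepsilon/2)\,x^2\le(\tilde f_S-\mu)^2+\eta^{-1}G_{S,\star,t}.$$
*If $|x|\le\lambda$, the factor $1-\varepsilon/2$ can be replaced by $1$.*

*Proof.* The first claim follows from $|g_{S,\star,t}|\le1/2$.

Put $V=\sum\hat v_{S'}d_{S'}^2$ and $H=8x^2+3\lambda^2$, with sums over $A_t$. All the $\tilde f_{S'}$ lie in an interval of length $2\lambda$, and $\sum\hat v_{S'}d_{S'}=0$. So $|d_{S'}|\le2\lambda$ and $V\le\lambda^2$. For every active $S'$,
$$\mathbb EZ_{S'}=\eta\big(2d_{S'}x-d_{S'}^2/2\big),\qquad\mathbb EZ_{S'}^2\le\eta^2d_{S'}^2\big((2x-d_{S'}/2)^2+\lambda^2\big)\le\eta^2Hd_{S'}^2 .$$
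Since $|w-[w]_{1/4}|\le w^2$ and $|[w]_{1/4}|\le|w|$, it follows that
$$\mathbb Eg_{S,\star,t}\ge\eta\big(2d_Sx-d_S^2/2+V/2\big)-\eta^2H(d_S^2+V),\qquad\mathbb Eg_{S,\star,t}^2\le2\eta^2H(d_S^2+V).$$
As $2d_Sx-d_S^2=x^2-(\tilde f_S-\mu)^2$, we arrive at
$$\eta^{-1}G_{S,\star,t}\ge x^2-(\tilde f_S-\mu)^2+(d_S^2+V)\big(\tfrac12-15\eta\lambda^2-40\eta x^2\big).$$
Recall that $\eta\lambda^2=\varepsilon/400$. The last term is nonnegative if $|x|\le\lambda$. In general it is at least $-200\eta\lambda^2x^2=-\varepsilon x^2/2$. ∎

*Proof of Theorem 3.1.* (a) Choose $j$ with $21\tau\le2^j<42\tau$. Then $2^j$ is admissible for $T$. Let $\tilde f^P\in\mathbb R^T$ collect the values $\tilde f_S$, $S\in P$. Summing Lemma 3.3 over $T$ gives
$$\mathcal L_{2^j}(\tilde f^P-\theta_T^*)\le(1+\varepsilon)\mathcal L_{2R_j}(\hat y^P-\theta_T^*)+288R_j^2\,\Gamma_j(P).\tag{3.7}$$

If $\lambda=0$, then $\tilde f^P=\hat\theta_T$, so the left side is at least $\mathcal L_\tau(\hat\theta_T-\theta_T^*)$.

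If $\lambda>0$, the first two claims of Lemma 3.4 together give
$$(1-\varepsilon/2)\min(x^2,\tau^2)\le\min\big((\tilde f_S-\mu)^2,\tau^2+\eta^{-1}\big)+\eta^{-1}G_{S,\star,t}.$$
By admissibility $\eta^{-1}\le400\tau^2$, so $\tau^2+\eta^{-1}\le4^j$. Summing over $T$,
$$(1-\varepsilon/2)\,\mathcal L_\tau(\hat\theta_T-\theta_T^*)\le\mathcal L_{2^j}(\tilde f^P-\theta_T^*)+\eta^{-1}\Gamma_\star(P).\tag{3.8}$$

Almost surely, (3.7) and (3.8) hold for all $T,P,\tau$ at once. We also have
$$\frac{1+\varepsilon}{1-\varepsilon/2}\le1+3\varepsilon,\qquad R_j\le\frac{C\tau}{\sqrt\varepsilon},\qquad\Lambda_\star(k)\le\Lambda_j(k)\le C\operatorname{pen}(k,\tau).$$
Both versions of (3.2) now follow from Proposition 2.2.

(b) The center $c$ and all inputs $f_S$ lie in $[-\lambda/2,\lambda/2]$. Hence $\tilde f_S=f_S$ and $|\hat\theta_s|\le\lambda/2$. Let $s=\rho(t)\in S\in P$, and recall that $\eta^{-1}=400\lambda^2$.

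If $|\mu|\le\lambda/2$, then $|x|\le\lambda$, and Lemma 3.4 gives
$$x^2\le(f_S-\mu)^2+\eta^{-1}G_{S,\star,t}\le\min\big((\hat y_s^{(S)}-\mu)^2,\lambda^2\big)+\eta^{-1}G_{S,\star,t}.$$
If $|\mu|>\lambda/2$, then $x^2\le4\mu^2\le1604\mu^2+\eta^{-1}G_{S,\star,t}$, because $G_{S,\star,t}\ge-1$. Summing over $T$ and applying Proposition 2.2 proves (3.3). ∎

## 4. Online Least Squares Aggregation over Rectangles

Let $K=[n]^d$ and fix a degree $m\ge0$. The expert on a set $S$ fits a polynomial of degree at most $m$ to the earlier data in $S$ by least squares, and evaluates it at the new site. Among several solutions it takes the one whose coefficient vector is shortest. We use no ridge penalty, as that would bring back the amplitude.

For the sets we interpolate between dyadic rectangles and all rectangles, a possibility raised in Section 6.3 of CG. Fix an integer $1\le\ell\le\lceil\log_2n\rceil$ and put $\beta=\lceil n^{1/\ell}\rceil$. Consider the $\beta$-ary tree of intervals of depth $\ell$ with root $[\beta^\ell]$. Take all unions of consecutive children of a node, intersected with $[n]$, and let $\mathcal S$ consist of the distinct nonempty $d$-fold products of these intervals.

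Every interval splits into at most two such unions per level. So every rectangle splits into at most $(2\ell)^d$ members of $\mathcal S$. Also $M\le N^2$ and
$$|A_t|\le(\ell\beta^2)^d\le(4\ell)^dN^{2/\ell}.$$
Below, $C_{m,d}$ depends only on $m$ and $d$.

**Theorem 4.1 (Arbitrary rectangular partitions).** *Let $T\subset K$ be a disjoint union of $k$ axis-parallel rectangles, and let $\theta\in\mathbb R^T$ be a polynomial of degree at most $m$ on each of them.*

*(a) If $\tau$ is admissible for $T$ and the noise variances on $T$ are at most $\tau^2$, then*
$$\mathbb E\,\mathcal L_\tau(\hat\theta_T-\theta_T^*)\le(1+3\varepsilon)\|\theta_T^*-\theta\|^2+C_{m,d}\,\ell^d\,\frac{\tau^2}\varepsilon\,k\log(N+|\log\tau|).$$

*(b) In the setting of Theorem 3.1(b), if $\|\theta_T^*\|_\infty\le\lambda/2$, then*
$$\mathbb E\|\hat\theta_T-\theta_T^*\|^2\le\|\theta_T^*-\theta\|^2+C_{m,d}\,\ell^d\lambda^2k\log N.$$

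We note three features of this result.

1. Neither bound involves the coefficients of $\theta$, which enter Theorem 5.2 of CG.

2. For fixed $\ell$ the penalty has a single logarithm, as does the batch minimax lower bound of Chatterjee and Goswami (2021). In the regime of Lemma 2.1 with $J=O(\log N)$, the running time is $N^{1+2/\ell}$ up to logarithms. The choice $\ell=\lceil\log_2n\rceil$ gives near linear time.

3. Part (a) also bounds the untruncated risk without tuning. Take $m=0$, $\lambda=0$ and Gaussian noise of variance at most $\sigma^2$. Every error is at most $2\|\theta^*\|_\infty+\|\xi\|_\infty$. For $\tau^2=8\|\theta^*\|_\infty^2+16\sigma^2\log N$, the risk therefore exceeds $\mathbb E\mathcal L_\tau(\hat\theta_T-\theta_T^*)$ by at most
$$2N\,\mathbb E\big(\|\xi\|_\infty^2-8\sigma^2\log N\big)_+\le2\sigma^2.$$
So the tuned bound in Theorem 4.2 of CG is attained without knowledge of $\sigma$ or $\|\theta^*\|_\infty$, up to the factor $1+3\varepsilon$, constants and the iterated logarithm.

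## 5. Lower Bounds

Fix integers $k,h\ge1$ and $\nu\ge2$. Let $K$ consist of $k\nu^2$ groups, each made of $h$ blocks of $\nu$ consecutive sites, so that $N=kh\nu^3$. The sites arrive from left to right.

One expert is active on all of $K$ and predicts $1/\nu$. For each group and each nonempty union of its blocks, one expert is active on that union and predicts $0$. Thus $M\le k\nu^22^h$.

**Theorem 5.1.** *Suppose that a possibly randomized online predictor satisfies*
$$\mathbb E\,\mathcal L_\tau(\hat\theta_T-\theta_T^*)\le A\,\|\hat y^P-\theta_T^*\|^2+L\tau^2\tag{5.1}$$
*for all $\theta^*\in[0,1]^K$, all $T$, all $P\in\mathcal P_T$ with $|P|\le k$, and both $\tau\in\{1/\nu,1\}$. Then $L\ge kh\nu/80$ in each of the following cases.*

*(a) $A\le1+1/(16\nu)$, and (5.1) is required only for noiseless data.*

*(b) $A$ is any finite number, and (5.1) is required for all independent centered noise bounded by $\tau$.*

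The theorem has three consequences.

1. **The penalty in (3.2) is optimal.** Let $\varepsilon\le1/96$, $\nu=\lfloor1/(48\varepsilon)\rfloor$ and $h\ge\log_2\nu$. Then $1+3\varepsilon\le1+1/(16\nu)$, and $\operatorname{pen}(k,\tau)\le Ckh$ at both levels. Part (a) gives $L\ge\operatorname{pen}(k,\tau)/(C\varepsilon)$.

2. **Leading constant one is impossible at all levels at once.** Take $k=h=1$ and $\nu$ a power of two, so that all the experts are dyadic intervals. Then $A=1$ forces $L\ge N^{1/3}/80$. So the two parts of Theorem 3.1 cannot be merged.

3. **Without symmetry, information on the noise level is necessary.** For the same dyadic intervals, adapting to the unknown level of bounded centered noise forces $L\ge N^{1/3}/80$, whatever the leading constant.

## 6. Discussion

### 6.1. The Batch Setting

The definition of spatial adaptivity in Section 1.2 of CG has no amplitude term, whereas (1.1) has one. In the batch setting our result removes this term for the ordinary squared error.

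Let the noise be Gaussian with variance at most a known $\sigma^2$, and put $a=\sigma\sqrt{8\log N}$. Run $\mathcal B(\varepsilon,0)$ in any fixed order, and let $\bar\theta_s$ be the projection of $\hat\theta_s$ onto $[y_s-a,y_s+a]$. If $|\xi_s|\le a$, then $|\bar\theta_s-\theta_s^*|\le\min(|\hat\theta_s-\theta_s^*|,2a)$. Otherwise the error is at most $2|\xi_s|$. Hence
$$\mathbb E\|\bar\theta_T-\theta_T^*\|^2\le\mathbb E\,\mathcal L_{2a}(\hat\theta_T-\theta_T^*)+C\sigma^2 .$$
For fixed $\ell$ and $\varepsilon$, Theorem 4.1(a) then gives a penalty of order $\sigma^2k\log^2N$, up to the iterated logarithm, on every region and for signals of any size.

### 6.2. Open Problems

1. We have not optimized the constants, and they are too large for practical use as they stand.
2. The lower bound that is sharp in all parameters uses unions of blocks. For rectangles, we do not know whether $1/\varepsilon$ must multiply $\log N$ or can be added to it.
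3. Theorem 3.1 needs no moments, but the least squares experts of Theorem 4.1 need two. It would be useful to have equally fast polynomial experts for arbitrary symmetric noise.

## 7. Appendix

### 7.1. Proof of Lemma 2.1

Let $\bar a(c,r)$ and $\bar b(c,r)$ be the $w$-weighted averages of the active stakes. They are continuous, since the stakes are continuous and uniformly bounded. Let $f_-$ and $f_+$ be the smallest and largest active predictions. If $f_-=f_+$, take $(c,r)=(f_-,0)$.

Otherwise, note that $\bar a(f_-,r)\ge0\ge\bar a(f_+,r)$ and $\bar b(c,0)\ge0$. As $r\to\infty$, each stake $b_{S,j}$ tends to $-\alpha^2$ uniformly in $c\in[f_-,f_+]$. By dominated convergence, there is an $r_+$ with $\bar b(c,r_+)<0$ for all such $c$.

The Poincaré–Miranda theorem states that two continuous functions on a rectangle have a common zero if the first has opposite weak signs on one pair of opposite sides and the second on the other pair. So $\bar a$ and $\bar b$ have a common zero in $[f_-,f_+]\times[0,r_+]$. By continuity, (2.2) holds for some $c=f_-+\gamma(f_+-f_-)$ and $r$ with $\gamma\in[0,1]$ and $r$ rational. The first such pair $(\gamma,r)$ in a fixed enumeration is a measurable choice.

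Now let $|j|\le J$ and $|f_S|\le2^J$. We may take $r_+=R_J$, because there $\omega=1$ and $|u|\le\sqrt\varepsilon/150$. The functions $u$ and $r/q$ are $R_j^{-1}$-Lipschitz in each of $c$ and $r$. Hence $\bar a$ and $\bar b$ are $2^J$-Lipschitz in each variable. Moreover, $\bar a$ is nonincreasing in $c$.

Put $\zeta=1/(3N)$. For any $r$, bisection finds $c(r)$ with $|\bar a(c(r),r)|\le\zeta$. An outer bisection on the sign of $\bar b(c(r),r)$ finds $r_1,r_2$ with
$$|r_1-r_2|\le2^{-J}\zeta,\qquad\bar b(c(r_1),r_1)\ge0\ge\bar b(c(r_2),r_2).$$
For $r$ between $r_1$ and $r_2$, we have $|\bar a(c(r_i),r)|\le2\zeta$ for $i=1,2$. By monotonicity in $c$, $|\bar a|\le2\zeta$ on the segment joining $(c(r_1),r_1)$ to $(c(r_2),r_2)$. A last bisection along this segment finds a point with $|\bar b|\le\zeta$, and this point satisfies (2.2).

Each bisection takes $O(J+\log(N/\varepsilon))$ steps, and each evaluation of $\bar a$ or $\bar b$ takes $O(|A_t|J)$ operations. ∎

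### 7.2. Proof of Corollary 3.2

Write $x=\hat\theta_T-\theta_T^*$. Every $\tau\in[\tau_0,\tau_1]$ is admissible, and the $k$ deleted errors of the oracle contribute at most $Ck\tau^2/\varepsilon$ to (3.2). Hence
$$\mathcal L_\tau(x)\le(1+3\varepsilon)E+L\tau^2\qquad(\tau_0\le\tau\le\tau_1).\tag{7.1}$$
We may assume $|T|>L+1$. Let $\gamma$ be the $(L+1)$-st largest of the $|x_s|$.

If $\gamma\ge\tau_1$, then (7.1) gives $(L+1)\tau_1^2\le4E+L\tau_1^2$, which contradicts the definition of $\tau_1$. If $\tau_0\le\gamma<\tau_1$, then $\mathcal L_\gamma(x)=(L+1)\gamma^2+\|x\|^2_{-(L+1)}$, and (7.1) at $\tau=\gamma$ gives the claim. If $\gamma<\tau_0$, then $\|x\|_{-(L+1)}^2\le\mathcal L_{\tau_0}(x)$, and we use (7.1) at $\tau_0$. ∎

### 7.3. Proof of Theorem 4.1

We first bound the error of one expert.

**Lemma 7.1.** *Suppose that the noise on $S$ is centered with variance at most $\sigma^2$. For every polynomial $\theta_S$ of degree at most $m$ and every $U>0$,*
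$$\mathbb E\,\mathcal L_U(\hat y^{(S)}-\theta_S^*)\le\|\theta_S^*-\theta_S\|^2+C_{m,d}(\sigma^2+U^2)\log N.$$

*Proof.* All sums run over the rounds with $\rho(t)\in S$. Let $D=\binom{m+d}d$, and let $\phi_t\in\mathbb Z^D$ list the monomials of degree at most $m$ at $\rho(t)$. Put
$$V_t=\sum_{t'\le t}\phi_{t'}\phi_{t'}^\top,\qquad h_t=\phi_t^\top V_t^+\phi_t\in[0,1],$$
where $V^+$ is the pseudoinverse. The leverage $h_t$ is $\mathcal F_t$-measurable. Write $\det^+$ for the product of the nonzero eigenvalues.

If $\phi_t$ is outside the range of $V_{t-1}$, then $h_t=1$ and the residual sum of squares does not change in round $t$. Otherwise, the Sherman–Morrison formula on that range shows that $1-h_t=\det^+V_{t-1}/\det^+V_t$, and that the residual sum of squares grows by $(1-h_t)(y_{\rho(t)}-\hat y^{(S)}_{\rho(t)})^2$. This is the recursive residual identity (Brown et al., 1975). Consequently
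$$\sum_t(1-h_t)\big(y_{\rho(t)}-\hat y_{\rho(t)}^{(S)}\big)^2\le\|y_S-\theta_S\|^2.\tag{7.2}$$

Up to sign, $\det^+V_t$ is a nonzero coefficient of the characteristic polynomial of an integer matrix. So $1\le\det^+V_t\le(DNn^{2m})^D$. The rank increases at most $D$ times. On each stretch of constant rank, the bound $h_t\le-\log(1-h_t)$ telescopes. Thus
$$\sum_th_t\le D+D^2\log(DNn^{2m})\le C_{m,d}\log N.\tag{7.3}$$

Put $z_t=\hat y_{\rho(t)}^{(S)}-\theta^*_{\rho(t)}$. It is $\mathcal F_t$-measurable. It is also square integrable, being one of finitely many affine functions of $y_S$. Taking expectations in (7.2) gives
$$\mathbb E\sum_t(1-h_t)z_t^2\le\|\theta_S^*-\theta_S\|^2+\mathbb E\sum_th_t\xi_{\rho(t)}^2\le\|\theta_S^*-\theta_S\|^2+\sigma^2\,\mathbb E\sum_th_t.$$
Since $\min(z_t^2,U^2)\le(1-h_t)z_t^2+h_tU^2$, the lemma follows from (7.3). ∎

To prove the theorem, refine the $k$ rectangles into a partition $P\in\mathcal P_T$ with $|P|\le(2\ell)^dk$. For (a), insert Lemma 7.1 with $\sigma=\tau$ and $U=C\tau/\sqrt\varepsilon$ into the expectation form of (3.2). For (b), insert it with $\sigma=\lambda/2$ and $U=\lambda$ into (3.3). In both cases use $M\le N^2$. ∎

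### 7.4. Proof of Theorem 5.1

Projecting the predictions onto $[0,1]$ preserves (5.1). So we assume $\hat\theta\in[0,1]^K$, and then $\mathcal L_1$ is the ordinary squared error. Put $p=1/\nu$ and let the $y_s$ be independent Bernoulli$(p)$ variables.

Call a block *clean* if $y$ vanishes on it. Call a site *fresh* if $y$ vanishes at all earlier sites of its block. Since $(1-p)^\nu\ge1/4$, each site is fresh with probability at least $1/4$. Given the past, a fresh site lies in a clean block with probability at least $1/4$.

First regard $y$ as a noiseless signal, and condition on it. Divide the groups into $\nu^2$ batches of $k$. The clean blocks of a batch are partitioned by at most $k$ experts, all of which make no error. Apply (5.1) with $\tau=p$ to each batch, sum, and average over $y$. This gives
$$\mathbb E\sum_{s\text{ fresh}}\min(\hat\theta_s^2,p^2)\le4\,\mathbb E\sum_{s\text{ in a clean block}}\min(\hat\theta_s^2,p^2)\le4\nu^2Lp^2=4L.\tag{7.4}$$

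Next we show that
$$\mathbb E\sum_s(\hat\theta_s-p)^2\le Np^2/16+L.\tag{7.5}$$
In case (a), again regard $y$ as the signal, and apply (5.1) with $P=\{K\}$ and $\tau=1$. Since $\hat\theta_s$ is independent of $y_s$, averaging over $y$ gives
$$\mathbb E\sum_s(\hat\theta_s-p)^2+Np(1-p)\le A\,Np(1-p)+L.$$
This implies (7.5), because $A-1\le p/16$.

In case (b), regard $y$ as the constant signal $p$ plus centered noise bounded by $1$. The expert on $K$ then makes no error, so (5.1) with $\tau=1$ bounds the left side of (7.5) by $L$.

Finally, $\min(w^2,p^2)+(w-p)^2\ge p^2/2$ for every real $w$. Summing over the fresh sites and using (7.4) and (7.5), we get $Np^2/8\le5L+Np^2/16$. Hence $L\ge Np^2/80=kh\nu/80$. ∎

## References

- Aggarwal, V. (2026). Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258.
- Baby, D., Zhao, X. and Wang, Y.-X. (2021). An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*.
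- Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Chatterjee, S. (2024). Minmax trend filtering. arXiv:2410.03041.
- Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49.
- Chatterjee, S. and Goswami, S. (2023). Spatially adaptive online prediction of piecewise regular functions. *ALT*, PMLR 201, 275–309. Numbering follows arXiv:2203.16587.
- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.
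- Daniely, A., Gonen, A. and Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.
- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.
- Hazan, E. and Seshadhri, C. (2007). Adaptive algorithms for online decision problems. *ECCC*.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Jacobsen, A. and Cutkosky, A. (2024). Online linear regression in dynamic environments via discounting. arXiv:2405.19175.
- Koolen, W. M. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
- Mayo, J. J., Hadiji, H. and van Erven, T. (2022). Scale-free unconstrained online learning for curved losses. *COLT*.
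- Moulin, A., Esposito, E. and van der Hoeven, D. (2025). When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.
- van Erven, T., Sachs, S., Koolen, W. M. and Kotłowski, W. (2021). Robust online convex optimization in the presence of outliers. arXiv:2107.01881.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
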